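# SCALING LAWS FOR ADAPTATION AND RETENTION UNDER LINEAR UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Updating a single weight matrix forces a tradeoff between learning a fine-tuning (FT) task and keeping pre-training (PT) behavior, and a learned gate can remove it. We ask whether a larger model can remove it instead. We study squared loss for all models that are linear in their $N$ trainable parameters, with arbitrary frozen features and an isotropic random correction that has $D$ entries. If the PT population is the average of the possible FT domains and inputs have identity second moment, the expected total loss is at least $D/(N+D)$, even with unlimited replay. This bound is attained. In a Gaussian model, we then determine the smallest $N$ that meets polynomially small targets for the two losses, up to constant factors and away from a discrete set of transition points. The answer is a staircase around an explicit power law, and frozen random sigmoid gates achieve it. Matching one learned gate takes exponentially many parameters in the squared separation of the populations. For features whitened on the PT population, gradient flow with weight decay attains the optimal targets within a factor of two, without replay. For the unwhitened, infinitely wide two-layer ReLU tangent model, SGD on FT data alone gains almost nothing over a single matrix when domain means are small relative to the input norm.

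## 1 INTRODUCTION

Larger networks tend to forget less during fine-tuning (FT) (Mirzadeh et al., 2022; Ramasesh et al., 2022). For language models, the increase in pre-training (PT) loss is well fitted by a power law in the number of parameters (Bethune et al., 2025). A different remedy changes the form of the update: a learned gate decides on which inputs the correction is applied (Zindari et al., 2026).

Anonymous (2026) explains the value of gating in a two-population regression model. There, an update to one matrix can lose a constant fraction of the correction energy. For well-separated Gaussian populations, a sigmoid gate makes both losses exponentially small. However, the negative result concerns a matrix that acts directly on the input. In a large network, trainable weights act on many nonlinear features, and some of these may already behave like gates. This leaves two questions open: how fast can the tradeoff vanish as the model grows, and how large must the model be to make a learned gate unnecessary?

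We answer both for every model that is linear in its trainable parameters. This class contains output-layer updates, linear experts with a frozen router, and the linearization of any network around its pre-trained weights. We optimize over the features themselves, so our lower bounds cannot be avoided by another architecture or by better pre-training. They do not cover FT that changes the features nonlinearly. A learned gate is the simplest such change, and our results measure what it is worth.

We first give a sharp bound that needs no Gaussian assumption. If the PT population covers the FT domains and the required correction is isotropic, the expected total loss cannot decay faster than $1/N$ (Theorem 1).

Our main result is the optimal scaling law in a Gaussian model (Theorems 2 and 3, Corollary 1). Let inputs have dimension $d$, let the squared separation of the populations be $d^\alpha$ with $0<\alpha<1$, and let the correction have $D$ entries. For polynomially small targets $\varepsilon_{\rm pt}\le\varepsilon_{\rm ft}$, the smallest sufficient model size is a staircase around the curve

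$$\varepsilon_{\rm pt}\;\varepsilon_{\rm ft}^{\,1-\alpha}=(D/N)^{\alpha}.$$

We find the height of every step up to a constant factor. The exponentially small loss of one gate, which has $D+d+1$ parameters, costs a linear model $D\exp(\Omega(d^\alpha\log d))$ parameters (Corollary 2).

We then consider training in the Gaussian model. If the features are whitened on the PT population, weight decay can replace replay (Proposition 1). Without replay or whitening, even an infinitely wide model can remain at the single-matrix tradeoff (Theorem 4, Corollary 3).

## 2 BACKGROUND AND PRELIMINARIES

We use the regression model of Zindari et al. (2026) and Anonymous (2026), but draw the task at random. A task is a pair $(z,M)$. The *domain* $z$ determines the FT population $p_z$ on $\mathbb R^d$, and $M\in\mathbb R^{d_y\times d}$ is the required correction. With $D=d\,d_y$, we assume throughout that $M$ is independent of $z$ and isotropic:

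$$\|M\|_F=1,\qquad \mathbb E[M_{ij}M_{kl}]=\frac1D\,\mathbf 1\{i=k,\ j=l\}.$$

One example is $M=uv^\top$ for independent uniform unit vectors, so low-rank corrections are included. If FT adds $f(x)$ to the pre-trained output, its losses are

$$\mathcal L_{\rm ft}(f)=\mathbb E_{x\sim p_z}\|f(x)-Mx\|^2,\qquad \mathcal L_{\rm pt}(f)=\mathbb E_{x\sim p_{\rm pt}}\|f(x)\|^2 .$$

We omit the factor $\frac12$ used in the earlier papers.

A *linear model* with $N$ parameters is a family

$$f_\theta(x)=\Phi(x)\theta,\qquad \Phi(x)\in\mathbb R^{d_y\times N},\quad\theta\in\mathbb R^N .$$

The feature map $\Phi$ is any measurable function. It may depend on $p_{\rm pt}$ and on the distribution of tasks, but it is fixed before the task is drawn. We call $K=N/D$ the *relative size* of the model. A single matrix has $K=1$, and $K$ linear experts with a frozen router have relative size $K$. In a linearized network, $\Phi$ is the Jacobian with respect to the adapted weights. Restricting their update to low rank, as in LoRA (Hu et al., 2021), only shrinks the family.

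An *FT rule* chooses $\theta$ as a measurable function of the task and of independent randomness. It may know both populations exactly. Lower bounds for FT rules therefore hold for every optimizer and any amount of replay.

## 3 A DISTRIBUTION-FREE LIMIT

Some link between the populations is needed. If all domains lie in a region that PT inputs never visit, one frozen gate serves every task. We instead consider a broad PT population that contains inputs from all domains.

**Theorem 1 (Size limits retention).** *Suppose $\mathbb E_z[p_z]\le\kappa\,p_{\rm pt}$ as measures, and $S_z=\mathbb E_{p_z}[xx^\top]$ is finite with $S_z\succeq\nu I$ for some $\nu>0$. Every linear model of relative size $K$ and every FT rule satisfy*

$$\sqrt{\mathbb E\mathcal L_{\rm ft}}+\sqrt{\kappa K\,\mathbb E\mathcal L_{\rm pt}}\ge\sqrt\nu,\qquad \mathbb E[\mathcal L_{\rm ft}+\mathcal L_{\rm pt}]\ge\frac{\nu}{1+\kappa K}.$$

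*For $\kappa=\nu=1$, $d\ge2$ and every integer $K\ge1$, there are populations for which both bounds are attained, while an unrestricted correction has arbitrarily small total loss.*

The proof is in Appendix A. At $K=\kappa=\nu=1$, the bound equals the single-matrix loss that Anonymous (2026, Proposition 1) obtains for equal second moments. For larger $K$, it shows that halving the attainable loss floor requires roughly doubling the model. This floor does not come from overlap between the populations. It arises because the same frozen features must serve many possible tasks. We next show that the true rate can be much slower than $1/K$.

## 4 THE OPTIMAL SCALING LAW

From now on we use the Gaussian model

$$z\sim\mathcal N(0,I_d),\qquad p_z=\mathcal N\big(rz,(1-r^2)I_d\big),\qquad p_{\rm pt}=\mathcal N(0,I_d),\qquad 0<r\le\tfrac18 .$$

Here $p_{\rm pt}$ is exactly the average of the domains, and $r^2$ is the share of input variance explained by the domain. The mean squared separation is $\rho^2=r^2d$. On average, leaving the model unchanged has FT loss one, and applying $M$ everywhere has PT loss one.

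An FT rule *meets the targets* $(\varepsilon_{\rm pt},\varepsilon_{\rm ft})$ if $\mathcal L_{\rm pt}\le\varepsilon_{\rm pt}$ and $\mathcal L_{\rm ft}\le\varepsilon_{\rm ft}$. We write

$$\varepsilon_{\min}=\min\{\varepsilon_{\rm pt},\varepsilon_{\rm ft}\},\qquad \delta_k=\frac{k!}{(2\rho^2)^k}.$$

**Theorem 2 (Lower bound for all features).** *Let $1\le a,b\le\rho^2/2$ be integers and $m=a+b-1$. For every linear model of relative size $K$ and every FT rule, the probability $P$ of meeting the targets satisfies*

$$\sqrt P\le3\sqrt{\frac{\varepsilon_{\rm pt}}{\delta_{a-1}}}+3\sqrt{\frac{\varepsilon_{\rm ft}}{\delta_{b-1}}}+7(3r)^m\sqrt{(K+1)\,\varepsilon_{\min}} .$$

The proof is in Appendix B.2. It tracks how much of $M$ is applied to inputs that have correlation $s$ with the domain. This quantity is an analytic function of $s$. Retention makes it flat and near zero at $s=0$, and adaptation makes it flat and near one at $s=r$. A function that does both must be large elsewhere in the complex plane, which a small model does not allow.

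The bound is matched by sigmoid gates that are never trained. With $\sigma(y)=1/(1+e^{-y})$, consider

$$f(x)=\sum_{i=1}^K\sigma\Big(\frac{w_i^\top x}{\|x\|}-B_i\Big)\Delta_ix,\qquad w_i\sim\mathcal N(0,I_d),\quad B_i\sim\mathcal N(0,1).\tag{1}$$

The $w_i$ and $B_i$ are independent and frozen. Only the matrices $\Delta_i$ are trainable, so $N=KD$.

**Theorem 3 (Upper bound with random gates).** *There is a universal constant $C$ with the following property. For integers $1\le a,b\le\rho^2$, $m=a+b-1$ and $K\ge1$, some FT rule for model (1) satisfies*

$$\mathbb E\mathcal L_{\rm pt}\le C^m\Big(\delta_a+\frac{1}{r^{2m}K}\Big),\qquad \mathbb E\mathcal L_{\rm ft}\le C^m\Big(\delta_b+\frac1{r^{2m}K}\Big).$$

*The expectations are over the gates and the task.*

The proof is in Appendix B.3. To combine the theorems, let $N^\star(\varepsilon_{\rm pt},\varepsilon_{\rm ft})$ be the smallest $N$ for which some linear model and FT rule meet the targets with probability at least $\frac12$.

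**Corollary 1 (Scaling law).** *Fix non-integer $u,v>0$, and set $\varepsilon_{\rm pt}=\rho^{-2u}$ and $\varepsilon_{\rm ft}=\rho^{-2v}$. As $\rho\to\infty$,*

$$N^\star=\Theta\left(\frac{D}{\varepsilon_{\min}}\;r^{-2(\lceil u\rceil+\lceil v\rceil-1)}\right),$$

*with constants that depend only on $u$ and $v$. If $N/N^\star\to0$, the probability of meeting the targets tends to zero for every linear model. If $N/N^\star\to\infty$, it tends to one for model (1) with a suitable rule.*

The proof is in Appendix B.4. When $r$ is constant, $N^\star=\Theta(D/\varepsilon_{\min})$, which is the $1/N$ rate of Theorem 1. When $\rho^2=d^\alpha$ with $0<\alpha<1$, the required size jumps by a factor $r^{-2}=d^{1-\alpha}$ each time a target crosses a power of $\rho^{-2}$. Up to one such factor,

$$\frac{N^\star}{D}\approx\frac1{\varepsilon_{\min}}\Big(\frac1{\varepsilon_{\rm pt}\varepsilon_{\rm ft}}\Big)^{(1-\alpha)/\alpha}.$$

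Thus forgetting at a given FT loss follows $N^{-\alpha}$, and equal targets follow $N^{-\alpha/(2-\alpha)}$. In this model, features designed with full knowledge of the task distribution save only a constant factor over random ones.

We now compare with a gate that depends on the task. For $\mu=rz$, the construction of Anonymous (2026, Proposition 3) gives

$$f_{\rm gate}(x)=\sigma\big(\tfrac12\mu^\top x-\tfrac14\|\mu\|^2\big)Mx .$$

**Corollary 2 (Cost of replacing one gate).** *For all large $\rho$, both losses of $f_{\rm gate}$ are at most $e^{-\rho^2/20}$ with probability at least $1-e^{-d/16}$. For each $\gamma>0$, there is $c>0$ such that, for all large $\rho$,*

$$N^\star(e^{-\gamma\rho^2},e^{-\gamma\rho^2})\ge D\,r^{-c\rho^2}.$$

*If $\gamma$ is below a universal constant, then also $N^\star\le D\,r^{-C\rho^2}$ for a universal $C$ and all large $\rho$.*

The proof is in Appendix B.4. Scale can therefore replace a learned gate, but only at a cost that is exponential in the squared separation.

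## 5 RETENTION WITHOUT REPLAY

Theorem 3 shows that good parameters exist. We now ask whether training on the FT loss finds them. Call a model *whitened* if $\mathbb E_{p_{\rm pt}}[\Phi(x)^\top\Phi(x)]=I$. Any finite model with square-integrable features can be whitened by a linear change of parameters, after removing redundant ones. This is done once, before the task is known, and it uses only the PT second moments of the features.

**Proposition 1 (Weight decay attains the frontier).** *In a whitened model, run population gradient flow from $\theta=0$ on $\mathcal L_{\rm ft}(f_\theta)+\lambda\|\theta\|^2$, with $\lambda=\varepsilon_{\rm ft}/\varepsilon_{\rm pt}$. For almost every task on which some parameter meets the targets, the flow has $\mathcal L_{\rm pt}\le2\varepsilon_{\rm pt}$ at all times and converges to a point with $\mathcal L_{\rm ft}\le2\varepsilon_{\rm ft}$.*

The proof is in Appendix C.1. Applied to (1), it attains Corollary 1 without PT examples during FT.

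Without whitening, the norm of the update becomes the limiting resource. We now allow infinite width, so that $\theta$ lies in a separable Hilbert space. Assume that the feature energy $\tau=\mathbb E_{p_{\rm pt}}\|\Phi(x)\|_{\rm HS}^2$ is finite. Define the *cost* of an FT rule by

$$\Lambda=\tau\,\mathbb E\|\theta\|^2/D .$$

Rescaling the features does not change this cost. The single-matrix update $\theta=M$ has cost one.

**Theorem 4 (Norm needed for retention).** *With $a,b,m,P$ as in Theorem 2, every linear model of finite or infinite width and every FT rule of cost $\Lambda$ satisfy*

$$P\le3\sqrt{\frac{\varepsilon_{\rm pt}}{\delta_{a-1}}}+3\sqrt{\frac{\varepsilon_{\rm ft}}{\delta_{b-1}}}+3(3r)^m\sqrt\Lambda .$$

*Conversely, the infinite-width version of (1) has a rule with $\mathbb E\mathcal L_{\rm pt}\le C^m\delta_a$, $\mathbb E\mathcal L_{\rm ft}\le C^m\delta_b$ and $\Lambda\le(C/r^2)^m$.*

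The proof is in Appendix C.2. Retention thus needs a far more costly update than adaptation alone, and SGD is slow to produce one. An SGD step on $(x,y)$ is

$$\theta\leftarrow\theta-\eta\,\Phi(x)^\top(\Phi(x)\theta-y),$$

where $y=Mx$ for FT examples and $y=0$ for replayed PT examples. Training starts at zero. Weight decay steps $\theta\leftarrow(1-\zeta)\theta$ with $\zeta\in[0,1]$ may be inserted anywhere.

**Corollary 3 (Width alone does not suffice).**

*(i) Suppose every correction is representable: $\Phi(x)\theta_M=Mx$ with $\tau\|\theta_M\|^2\le\Lambda_0D$, where $\Lambda_0\ge1$. Then SGD on FT examples only, with steps $0\le\eta\le\|\Phi(x)\|_{\rm op}^{-2}$ and any stopping rule, satisfies*

$$\sqrt{\mathbb E\mathcal L_{\rm ft}}+\sqrt{\mathbb E\mathcal L_{\rm pt}}\ge1-4r\sqrt{\Lambda_0}.$$

*The infinite-width two-layer ReLU tangent model and the infinite-width version of (1) both have $\Lambda_0=2$.*

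*(ii) Suppose $\|\Phi(x)\|_{\rm op}\le1$ for all $x$, and $0\le\eta\le1$. Let SGD take $n$ steps on samples from $p_z$ and any number of replay steps. For each $\gamma>0$, there is $c>0$ such that, for all large $\rho$, making both losses at most $e^{-\gamma\rho^2}$ with probability $\frac12$ requires $n\ge d\,r^{-c\rho^2}$.*

The proof is in Appendix C.3. The scaled corrections $cMx$, with $0\le c\le1$, already satisfy $\sqrt{\mathbb E\mathcal L_{\rm ft}}+\sqrt{\mathbb E\mathcal L_{\rm pt}}=1$. Part (i) says that, for small $r$, an infinitely wide ReLU tangent model does essentially no better. This remains true when $\rho$ is large and a gate has negligible loss.

## 6 RELATED WORK

Bethune et al. (2025) fit power laws for forgetting in language models, with model-size exponents between 0.38 and 0.81. Marek et al. (2026) find that model size affects forgetting less than replay does. Our results have the same qualitative form, but those experiments involve nonlinear FT and fall outside our assumptions.

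Guha & Lakshman (2024) bound forgetting from above by a power of the width, assuming that the weights move by such a power. Doan et al. (2021), Lin et al. (2023), Goldfarb et al. (2024) and Taheri et al. (2025) analyze specific models and training procedures in linear or kernel regimes. We instead optimize over all features and all FT rules. To our knowledge, no matching bounds of this kind were known for forgetting. The idea behind Proposition 1, replacing old examples by their second moments, is standard in model editing (Meng et al., 2023).

Dimension lower bounds for fixed features go back to Barron (1993) and are developed by Kamath et al. (2020). Theorem 1 adapts their orthogonality argument to two populations, and resembles rank bounds for perturbed identity matrices (Alon, 2009). Such arguments alone do not give the joint dependence on both losses in Theorem 2.

Our reduction to a function of one variable is in the spirit of Razborov (2003). Shifting a correlation by conditioning on shared randomness appears in Hadar et al. (2019). Theorem 3 uses the sampling argument of Rahimi & Recht (2008). Staircases also arise in the approximation error of linearized networks (Ghorbani et al., 2021). In our setting, fitting the FT target is easy, and the staircase is caused by retention.

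# APPENDIX

Any internal randomness of the FT rule is included in the expectations below. The letters $c$ and $C$ denote positive constants, which are universal unless stated otherwise.

## A MISSING PROOFS FROM SECTION 3

*Proof of Theorem 1.* We may assume that both expected losses are finite. Let $e_1,\dots,e_{N'}$, with $N'\le N$, be an orthonormal basis in $L^2(p_{\rm pt};\mathbb R^{d_y})$ of the square-integrable members of the model. The members that vanish $p_{\rm pt}$-almost everywhere form a finite-dimensional space. By the domination assumption, they all vanish $p_z$-almost everywhere for almost every $z$. We can therefore write $f=\sum_n\theta_ne_n$, with $\sum_n\theta_n^2=\mathcal L_{\rm pt}$.

Let $\langle\cdot,\cdot\rangle_z$ be the inner product of $L^2(p_z;\mathbb R^{d_y})$, and use the test function $t(x)=MS_z^{-1}x$. Then

$$\langle Mx,t\rangle_z=\|M\|_F^2=1,\qquad \langle t,t\rangle_z=\operatorname{Tr}(MS_z^{-1}M^\top)\le1/\nu .$$

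The coordinates of $S_z^{-1/2}x$ are orthonormal under $p_z$. Isotropy of $M$ and Bessel's inequality give

$$\mathbb E_M\langle e_n,t\rangle_z^2=\frac1D\big\|\mathbb E_{p_z}[e_nx^\top]S_z^{-1}\big\|_F^2\le\frac1{\nu D}\big\|\mathbb E_{p_z}[e_nx^\top]S_z^{-1/2}\big\|_F^2\le\frac{\langle e_n,e_n\rangle_z}{\nu D}.$$

Averaging over $z$ and summing over $n$ yields $\mathbb E\sum_n\langle e_n,t\rangle_z^2\le\kappa K/\nu$. By Cauchy–Schwarz,

$$1=\mathbb E\langle Mx-f,t\rangle_z+\mathbb E\sum_n\theta_n\langle e_n,t\rangle_z\le\sqrt{\mathbb E\mathcal L_{\rm ft}/\nu}+\sqrt{\kappa K\,\mathbb E\mathcal L_{\rm pt}/\nu}.$$

This is the first bound. Another application of Cauchy–Schwarz gives the second.

For sharpness, take $T$ equally likely domains, with $T$ a multiple of $K$. Let $p_z$ be uniform on the $2d$ signed vectors of an orthonormal basis, scaled by $\sqrt d$. Choose the bases so that the supports are disjoint, and let $p_{\rm pt}$ be the average of the $p_z$. Then $\kappa=\nu=1$.

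Split the domains into $K$ equal groups and give each group its own linear expert. Setting the expert of the current group to $cM$ and the others to zero gives $\mathcal L_{\rm ft}=(1-c)^2$ and $\mathcal L_{\rm pt}=c^2/K$. Both bounds are attained at $c=K/(K+1)$. Applying $Mx$ only on the support of $p_z$ has total loss $1/T$. □

## B MISSING PROOFS FROM SECTION 4

### B.1 THE RESPONSE FUNCTION

For $s\in(-1,1)$, let $\mathbb E_s$ denote expectation when $z$ and $x$ are jointly Gaussian, each standard, with cross-covariance $sI$, and $M$ is independent of both. Then $\mathbb E_0$ draws a task and a PT input, while $\mathbb E_r$ draws a task and one of its FT inputs.

For a function $H(z,M;x)\in\mathbb R^{d_y}$, write $\|H\|_s^2=\mathbb E_s\|H\|^2$ and define its *response*

$$\varphi_H(s)=\mathbb E_s\langle H,M\xi_s\rangle,\qquad \xi_s=\frac{x-sz}{1-s^2}.$$

We have $\mathbb E_s[\xi_sx^\top\mid z]=I$. Hence, for every event $S$ that does not involve $x$,

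$$\varphi_{\mathbf 1_SMx}(s)=\mathbb P(S)\quad\text{for all } s\in(-1,1).\tag{2}$$

We say that $H$ has *rank at most $N$* if all the functions $H(z,M;\cdot)$ lie in one linear space of dimension at most $N$.

**Lemma 1 (Expansion at the PT population).** *If $\|H\|_0<\infty$, then $\varphi_H(s)=\sum_{k\ge0}c_ks^k$ on $(-1,1)$, where:*

1. *$c_k^2\le\binom{d+k}k\|H\|_0^2$;*
2. *$c_k^2\le(k+1)\,\tau\,\mathbb E\|\theta\|^2/D$ if $H=\Phi(x)\theta(z,M)$ and $\Phi$ has feature energy $\tau$;*
3. *$c_k^2\le(k+1)(N/D)\|H\|_0^2$ if $H$ has rank at most $N$.*

*Proof.* Let $h_\beta$ be the orthonormal Hermite polynomials on $\mathbb R^d$, and let $e_j$ be the unit multi-indices. We use the standard identities

$$\partial_jh_\beta=\sqrt{\beta_j}\,h_{\beta-e_j},\qquad \mathbb E_s[h_\beta(x)\mid z]=s^{|\beta|}h_\beta(z).$$

Let $L_s(z,x)$ be the density of $\mathcal N(sz,(1-s^2)I)$ with respect to $\mathcal N(0,I)$. For fixed $z$, the function $\xi_{s,j}L_s$ is square-integrable under $\mathcal N(0,I)$. By Gaussian integration by parts, its Hermite coefficients are

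$$\mathbb E_s[\xi_{s,j}h_\beta(x)\mid z]=\mathbb E_s[\partial_jh_\beta(x)\mid z]=\sqrt{\beta_j}\,s^{|\beta|-1}h_{\beta-e_j}(z),$$

where the coefficient is zero if $\beta_j=0$. Therefore $L_sM\xi_s=\sum_{k\ge0}s^kG_k$, where the $i$-th coordinate of $G_k$ is

$$G_{k,i}=\sum_{|\beta|=k+1}U_{i\beta}(z,M)\,h_\beta(x),\qquad U_{i\beta}=\sum_j\sqrt{\beta_j}\,M_{ij}\,h_{\beta-e_j}(z).$$

By isotropy of $M$, the variables $U_{i\beta}$ are orthogonal, with $\mathbb EU_{i\beta}^2=|\beta|/D$. There are $\binom{d+k}{k+1}$ multi-indices of degree $k+1$, so

$$\|G_k\|_0^2=d_y\binom{d+k}{k+1}\frac{k+1}D=\binom{d+k}k .$$

The series $\sum_ks^kG_k$ thus converges in $\|\cdot\|_0$ for $|s|<1$. This gives the expansion with $c_k=\mathbb E_0\langle H,G_k\rangle$, and part 1 follows from Cauchy–Schwarz.

For a fixed square-integrable function $g(x)$ with Hermite coefficients $\hat g_{i\beta}$, the same orthogonality gives

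$$\mathbb E_{z,M}\big(\mathbb E_x\langle g,G_k\rangle\big)^2=\frac{k+1}D\sum_{i,\,|\beta|=k+1}\hat g_{i\beta}^2\le\frac{k+1}D\,\mathbb E_x\|g\|^2 .$$

In part 2, expand $\theta$ in an orthonormal basis and write $H=\sum_n\theta_ng_n$, so that $\sum_n\mathbb E_x\|g_n\|^2=\tau$. Then

$$c_k=\mathbb E\sum_n\theta_n\,\mathbb E_x\langle g_n,G_k\rangle,$$

and Cauchy–Schwarz proves the claim. For part 3, take the $g_n$ to be an orthonormal basis of the square-integrable members of the space. Then $\tau\le N$ and $\mathbb E\|\theta\|^2=\|H\|_0^2$. □

**Lemma 2 (Expansion at the FT population).** *If $\|H\|_r<\infty$, then $\varphi_H(s)=\sum_{k\ge0}c'_k(s-r)^k$ for real $s$ with $|s-r|<1-r$, where*

$$|c_k'|\le(1-r)^{-k-1/2}\binom{d+k}k^{1/2}\|H\|_r .$$

*If $H$ has rank at most $N$, the same bound holds with $\binom{d+k}k$ replaced by $(k+1)N/D$.*

*Proof.* Let $z',x'$ be standard Gaussian vectors with correlation $s'$, and let $g\sim\mathcal N(0,I)$ be independent of them. Set

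$$z=\sqrt r\,g+\sqrt{1-r}\,z',\qquad x=\sqrt r\,g+\sqrt{1-r}\,x' .$$

Then $z$ and $x$ have correlation $s=r+(1-r)s'$. For fixed $g$, define $H_g(z',M;x')=H(z,M;x)$. Taking $s'=0$ shows that $\mathbb E_g\|H_g\|_0^2=\|H\|_r^2$. If $H$ has rank at most $N$, so does each $H_g$.

Let $\xi'=(x'-s'z')/(1-s'^2)$. Its covariance with $z$ is zero, and its covariance with $x$ is $\sqrt{1-r}\,I$. The vector $\sqrt{1-r}\,\xi_s$ has the same two covariances. All these vectors are centered and jointly Gaussian, so $\mathbb E[\xi'\mid z,x]=\sqrt{1-r}\,\xi_s$. Consequently,

$$\varphi_H(s)=(1-r)^{-1/2}\;\mathbb E_g\,\varphi_{H_g}\Big(\frac{s-r}{1-r}\Big).$$

The integrals converge absolutely, because $\mathbb E_g\|H_g\|_0\le\|H\|_r$ and $\|L_{s'}M\xi'\|_0<\infty$. Now apply Lemma 1 to each $H_g$ and average the coefficients over $g$. Part 1 of that lemma justifies exchanging the sum and the expectation. □

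### B.2 PROOF OF THEOREM 2

We first express the success probability through the Taylor coefficients of the response. We then bound those coefficients by the losses, and the remaining term by the model size.

**The response of a successful rule.** Let $S$ be the event that the rule meets the targets, so $P=\mathbb P(S)$. Assume $P>0$, and define

$$F=\mathbf 1_Sf_\theta(x),\qquad H=F-\mathbf 1_SMx .$$

Then $\|F\|_0^2\le P\varepsilon_{\rm pt}$ and $\|H\|_r^2\le P\varepsilon_{\rm ft}$. The ranks of $F$ and $H$ are at most $N$ and $N+D$.

Let $c_k$ be the coefficients of $\varphi_F$ at $0$, and let $c_k'$ be those of $\varphi_H$ at $r$. By Lemmas 1 and 2, the two series define analytic functions on the complex disks $|s|<1$ and $|s-r|<1-r$. By (2) and the identity theorem, $\varphi_F=P+\varphi_H$ on the second disk. Both disks contain $\{|s|\le\frac12\}$.

**A contour identity.** Consider

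$$J=\frac1{2\pi i}\oint_{|s|=1/2}\frac{\varphi_F(s)}{s^a(s-r)^b}\,ds .$$

Put $Q=\binom{m-1}{a-1}r^{-m}$. The coefficient of $s^{a-1-k}$ in the expansion of $(s-r)^{-b}$ at $0$ has absolute value

$$\binom{m-1-k}{b-1}r^{k-m}\le Qr^k .$$

The residue at $0$ is therefore at most $Q\sum_{k<a}|c_k|r^k$ in absolute value.

Similarly, the coefficient of $(s-r)^{b-1-k}$ in the expansion of $s^{-a}$ at $r$ has absolute value at most $Qr^k$, with equality at $k=0$. The residue at $r$ is thus $\pm PQ$, plus an error of at most $Q\sum_{k<b}|c'_k|r^k$. Since $Q\ge r^{-m}$, the residue theorem gives

$$P\le\sum_{k<a}|c_k|r^k+\sum_{k<b}|c_k'|r^k+r^m|J| .\tag{3}$$

**The two sums.** For $k\le\rho^2/2$, we have $k\le d/64$. Together with $r\le\frac18$, this yields

$$\frac{r^{2k}}{(1-r)^{2k}}\binom{d+k}k\le\frac1{k!}\Big(\frac{64}{49}\cdot\frac{65}{64}\,\rho^2\Big)^k\le\frac1{\delta_k}.$$

In this range, $\delta_k^{-1/2}/\delta_{k-1}^{-1/2}=\sqrt{2\rho^2/k}\ge2$. A partial sum of the $\delta_k^{-1/2}$ is therefore at most twice its last term. Since $2(1-r)^{-1/2}\le3$, Lemmas 1 and 2 give

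$$\sum_{k<a}|c_k|r^k\le3\sqrt{\frac{P\varepsilon_{\rm pt}}{\delta_{a-1}}},\qquad\sum_{k<b}|c'_k|r^k\le3\sqrt{\frac{P\varepsilon_{\rm ft}}{\delta_{b-1}}} .\tag{4}$$

**The integral.** For $0\le y<1$, Cauchy–Schwarz gives $\sum_k\sqrt{k+1}\,y^k\le(1-y)^{-3/2}$. On the circle $|s|=\frac12$, we have $|s-r|/(1-r)\le\frac57$. The rank bounds in the two lemmas imply, on this circle,

$$|\varphi_F|\le2^{3/2}\sqrt{KP\varepsilon_{\rm pt}},$$

$$|\varphi_H|\le\big(\tfrac87\big)^{1/2}\big(\tfrac72\big)^{3/2}\sqrt{(K+1)P\varepsilon_{\rm ft}}=7\sqrt{(K+1)P\varepsilon_{\rm ft}} .$$

The integral of $s^{-a}(s-r)^{-b}$ around the circle is zero, because both poles lie inside it and $a+b\ge2$. We may therefore use either $\varphi_F$ or $\varphi_H$ in $J$. Since $|s-r|\ge\frac38$ on the circle,

$$|J|\le2^{a-1}\big(\tfrac83\big)^b\cdot7\sqrt{(K+1)P\varepsilon_{\min}}\le7\cdot3^m\sqrt{(K+1)P\varepsilon_{\min}} .$$

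Substituting this bound and (4) into (3), and dividing by $\sqrt P$, proves the theorem. □

### B.3 PROOF OF THEOREM 3

We build a polynomial gate in the cosine between $z$ and $x$, and then write it as an average of random sigmoid gates. Let $\hat x=x/\|x\|$, $\hat z=z/\|z\|$ and $t=\hat z^\top\hat x$.

**Lemma 3 (Concentration of the cosine).** *For $s\in\{0,r\}$ and $q\ge1$, we have $(\mathbb E_s|t-s|^q)^{1/q}\le C\sqrt{q/d}$.*

*Proof.* The product $\|z\|\|x\|$ lies between $\|z\|^2$ and $\|x\|^2$. Since $|t|\le1$,

$$|t-s|\le\Big|\frac{z^\top x}d-s\Big|+\max\Big\{\Big|\frac{\|z\|^2}d-1\Big|,\ \Big|\frac{\|x\|^2}d-1\Big|\Big\}.$$

Each of the three quantities inside the absolute values is an average of $d$ independent centered variables with bounded sub-exponential norm. By Bernstein's inequality (Vershynin, 2018, Section 2.8), such an average exceeds $y$ in absolute value with probability at most $2e^{-cd\min\{y,y^2\}}$. As $|t-s|\le2$ always holds, we obtain $\mathbb P(|t-s|>y)\le6e^{-cdy^2}$ for all $y>0$. Integrating this tail proves the lemma. □

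**Lemma 4 (Hermite coefficients of the sigmoid).** *Let $G$ and $B$ be independent standard normal variables. Define $\sigma_k(B)=\mathbb E_G[\sigma(G-B)h_k(G)]$ and $V_k=\mathbb E\,\sigma_k(B)^2$. Then $V_k\ge c^k$ for all $k\ge1$.*

*Proof.* Gaussian integration by parts gives

$$\mathbb E\,\sigma_k(B)=\frac{\mathbb E\,\sigma^{(k)}(G-B)}{\sqrt{k!}},\qquad\mathbb E[B\sigma_k(B)]=-\frac{\mathbb E\,\sigma^{(k+1)}(G-B)}{\sqrt{k!}} .$$

Let $2j+1$ be the odd number in $\{k,k+1\}$. By Cauchy–Schwarz,

$$V_k\ge\frac{\big(\mathbb E\,\sigma^{(2j+1)}(G-B)\big)^2}{(2j+1)!}.$$

The logistic density $\sigma'$ has characteristic function $\pi\omega/\sinh(\pi\omega)$. This is at least $e^{-2\omega^2}$, because $\sinh y\le ye^{y^2/6}$ for $y\ge0$. Fourier inversion and $G-B\sim\mathcal N(0,2)$ yield

$$\big|\mathbb E\,\sigma^{(2j+1)}(G-B)\big|=\frac1{2\pi}\int_{\mathbb R}\omega^{2j}e^{-\omega^2}\frac{\pi\omega}{\sinh\pi\omega}\,d\omega\ge\frac1{2\pi}\sqrt{\frac\pi3}\,\frac{(2j-1)!!}{6^j}.$$

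Finally, $((2j-1)!!)^2/(2j+1)!\ge(2j+1)^{-2}$ and $2j\le k$. Hence $V_k\ge1/(12\pi\,6^k(k+1)^2)\ge c^k$. □

**A polynomial gate.** Let $g$ be the regularized incomplete beta function

$$g(y)=m\binom{m-1}{a-1}\int_0^y\omega^{a-1}(1-\omega)^{b-1}d\omega=\sum_{k=a}^mg_ky^k .$$

It satisfies $g(0)=0$ and $g(1)=1$. Bounding the integrand from either endpoint gives, for all real $y$,

$$|g(y)|\le2^m|y|^a(1+|y|)^b,\qquad|1-g(y)|\le2^m|y-1|^b(1+|y-1|)^a .$$

Expanding the integrand gives $\sum_k|g_k|\le\binom ma2^{b-1}\le4^m$.

Put $y=t/r$ and $W=\|x\|^2/d$. Isotropy gives $\mathbb E_M\|Mx\|^2=W$. Under both $\mathbb E_0$ and $\mathbb E_r$, the variable $W$ has mean one and third moment at most $15$. By Lemma 3, the $L^q$ norm of $y$ under $\mathbb E_0$ is at most $C\sqrt q/\rho$. Hölder's inequality and $b\le\rho^2$ now give

$$\mathbb E_0[g(y)^2W]\le4^m\big(\mathbb E_0|y|^{6a}\big)^{1/3}\big(\mathbb E_0(1+|y|)^{6b}\big)^{1/3}\,15^{1/3}\le C^m\Big(\frac a{\rho^2}\Big)^a.$$

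The same argument applies to $y-1$ under $\mathbb E_r$, with $a$ and $b$ exchanged. Using $k^k\le e^kk!$, we conclude that

$$\mathbb E_0[g(y)^2W]\le C^m\delta_a,\qquad\mathbb E_r[(1-g(y))^2W]\le C^m\delta_b .\tag{5}$$

**Representation by random gates.** Define

$$A_z(w,B)=\sum_{k=a}^m\frac{g_k}{r^k}\,h_k(w^\top\hat z)\,\frac{\sigma_k(B)}{V_k}.$$

For fixed $z$ and $x$, the variables $w^\top\hat z$ and $w^\top\hat x$ are standard normal with correlation $t$. Hence

$$\mathbb E_w[h_k(w^\top\hat z)\,\sigma(w^\top\hat x-B)]=t^k\sigma_k(B).$$

Averaging over $B$, and using orthogonality of the $h_k$ together with Lemma 4, gives

$$\mathbb E_{w,B}\big[A_z\,\sigma(w^\top\hat x-B)\big]=g(t/r),\qquad\mathbb E_{w,B}A_z^2=\sum_{k=a}^m\frac{g_k^2}{r^{2k}V_k}\le\Big(\frac C{r^2}\Big)^m .\tag{6}$$

Choose $\Delta_i=A_z(w_i,B_i)M/K$. Then $f(x)=\hat g\,Mx$, where $\hat g$ is an average of $K$ independent terms and does not depend on $M$. For every $(z,x)$, equation (6) and $|\sigma|\le1$ show that $\hat g$ has mean $g(t/r)$ and variance at most $(C/r^2)^m/K$.

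The expected losses are $\mathbb E_0[\hat g^2W]$ and $\mathbb E_r[(1-\hat g)^2W]$, also averaged over the gates. Adding the variance bound to (5) proves the theorem. □

### B.4 PROOFS OF COROLLARIES 1 AND 2

*Proof of Corollary 1.* Here constants may depend on $u$ and $v$. Take $a=\lceil u\rceil$ and $b=\lceil v\rceil$, and put $K_0=r^{-2m}/\varepsilon_{\min}$. Note that $K_0\to\infty$.

Since $a-1<u$ and $b-1<v$, the first two terms of Theorem 2 tend to zero. Thus

$$\sqrt P\le o(1)+C\sqrt{(K+1)/K_0}.$$

This proves the lower bound on $N^\star$ and the claim for $N/N^\star\to0$.

Since $u<a$ and $v<b$, we have $\delta_a=o(\varepsilon_{\rm pt})$ and $\delta_b=o(\varepsilon_{\rm ft})$. By Theorem 3 and Markov's inequality, model (1) misses a target with probability at most $o(1)+CK_0/K$. When this is at most $\frac12$, some fixed realization of the gates succeeds on at least half of the tasks. This proves the remaining claims. □

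*Proof of Corollary 2.* For the gate, use $\sigma(y)^2\le e^y$ and $(1-\sigma(y))^2\le e^{-y}$. Completing the square in the Gaussian density gives

$$\mathcal L_{\rm pt}\le e^{-\|\mu\|^2/8}\big(1+\tfrac14\|M\mu\|^2\big),\qquad\mathcal L_{\rm ft}\le e^{-\|\mu\|^2/8}\big(1+\|M\mu\|^2\big).$$

We have $\|M\mu\|\le\|\mu\|$. A Chernoff bound gives $\|\mu\|^2\ge\rho^2/2$ with probability at least $1-e^{-d/16}$. On this event, both losses are at most $e^{-\rho^2/20}$ for large $\rho$.

For the lower bound, choose $\chi\in(0,\frac14]$ with $\chi\log(2e/\chi)\le\gamma/2$, and take $a=b=\lceil\chi\rho^2\rceil$. The function $k\mapsto(2e\rho^2/k)^k$ is increasing for $k\le2\rho^2$ and bounds $1/\delta_k$ from above. Therefore $1/\delta_{a-1}\le e^{\gamma\rho^2/2}$.

For large $\rho$, the first two terms of Theorem 2 then sum to at most $6e^{-\gamma\rho^2/4}\le\frac14$. If $P\ge\frac12$, the third term must be at least $\frac14$, so

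$$K+1\ge e^{\gamma\rho^2}(3r)^{-2m}/784 .$$

Since $m\ge\chi\rho^2$ and $3r\le r^{1/3}$, we get $K\ge r^{-2\chi\rho^2/3}$ for large $\rho$.

For the upper bound, let $C\ge1$ be the constant in Theorem 3. Take $\chi=1/(eC^2)$ and $a=b=\lfloor\chi\rho^2\rfloor$. Then $C^m\delta_a\le(C^2a/\rho^2)^a\le e^{-a}$. For $\gamma\le\chi/2$ and large $\rho$, this is at most $e^{-\gamma\rho^2}/8$.

With $K=\lceil8(C/r^2)^me^{\gamma\rho^2}\rceil$, both expected losses are at most $e^{-\gamma\rho^2}/4$. Markov's inequality gives success probability at least $\frac12$. Finally, $K\le r^{-C'\rho^2}$ for a universal $C'$, because $r\le\frac18$. □

## C MISSING PROOFS FROM SECTION 5

### C.1 PROOF OF PROPOSITION 1

Whitening gives $\mathcal L_{\rm pt}(f_\theta)=\|\theta\|^2$. The matrix $\Sigma_z=\mathbb E_{p_z}[\Phi^\top\Phi]$ has mean $I$, so it is finite for almost every $z$. The objective is then a strongly convex quadratic with a unique minimizer $\theta_\infty$.

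A parameter that meets the targets has objective at most $\varepsilon_{\rm ft}+\lambda\varepsilon_{\rm pt}=2\varepsilon_{\rm ft}$. Hence $\mathcal L_{\rm ft}(f_{\theta_\infty})\le2\varepsilon_{\rm ft}$ and $\|\theta_\infty\|^2\le2\varepsilon_{\rm pt}$. The flow is

$$\theta(t)=\big(I-e^{-2(\Sigma_z+\lambda I)t}\big)\theta_\infty .$$

It converges to $\theta_\infty$ and satisfies $\|\theta(t)\|\le\|\theta_\infty\|$ at all times. □

### C.2 PROOF OF THEOREM 4

Define $F$ and $H$ as in Appendix B.2. Inequalities (3) and (4) did not use the rank, so they remain valid. Part 2 of Lemma 1 gives $c_k^2\le(k+1)\Lambda$. Thus $|\varphi_F|\le2^{3/2}\sqrt\Lambda$ on the circle $|s|=\frac12$, and $|J|\le3\cdot3^m\sqrt\Lambda$. Substituting into (3) and using $\sqrt P\le1$ proves the inequality.

The infinite-width version of (1) is

$$f(x)=\mathbb E_{w,B}\big[\sigma(w^\top\hat x-B)\,\Delta(w,B)\,x\big],\qquad\|\theta\|^2=\mathbb E_{w,B}\|\Delta(w,B)\|_F^2 .$$

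By symmetry, $\mathbb E_{w,B}\,\sigma=\frac12$. Since $\sigma^2\le\sigma$, the feature energy satisfies $\tau\le D/2$. For $\Delta=A_zM$, the claimed bounds follow from (5) and (6). □

### C.3 PROOF OF COROLLARY 3

**Part (i).** An FT step multiplies $\theta-\theta_M$ by $I-\eta\Phi(x)^\top\Phi(x)$, which has operator norm at most one. It therefore preserves the ball $\{\theta:\|\theta-\theta_M\|\le\|\theta_M\|\}$. This ball is convex and contains zero, so weight decay preserves it too. Every iterate thus has norm at most $2\|\theta_M\|$, and $\Lambda\le4\Lambda_0$.

Let $F=f_\theta(x)$. Part 1 of Lemma 1 gives

$$|\varphi_F(0)|\le\sqrt{\mathbb E\mathcal L_{\rm pt}} .$$

By (2), Cauchy–Schwarz and $\mathbb E_r\|M\xi_r\|^2=1/(1-r^2)$,

$$|\varphi_F(r)-1|\le\sqrt{\mathbb E\mathcal L_{\rm ft}/(1-r^2)} .$$

Part 2 of Lemma 1, with $\sqrt{k+1}\le2^{k/2}$ and $r\le\frac18$, gives

$$|\varphi_F(r)-\varphi_F(0)|\le2\sqrt{\Lambda_0}\sum_{k\ge1}(\sqrt2\,r)^k\le3.5\,r\sqrt{\Lambda_0}.$$

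If $3.5\,r\sqrt{\Lambda_0}\ge1$, there is nothing to prove. Otherwise, these three bounds combine to give

$$\sqrt{\mathbb E\mathcal L_{\rm ft}}+\sqrt{\mathbb E\mathcal L_{\rm pt}}\ge(1-r^2)\big(1-3.5\,r\sqrt{\Lambda_0}\big)\ge1-4r\sqrt{\Lambda_0}.$$

It remains to check the two examples. With $w\sim\mathcal N(0,I_d)$, the infinite-width two-layer ReLU tangent model is

$$f(x)=\mathbb E_w\big[\theta_1(w)\max\{w^\top x,0\}+\mathbf 1\{w^\top x>0\}\,\Theta_2(w)\,x\big],$$

where $\theta_1(w)\in\mathbb R^{d_y}$, $\Theta_2(w)\in\mathbb R^{d_y\times d}$, and the parameters carry the $L^2$ norm. Each of the two terms has feature energy $D/2$, so $\tau=D$. The choice $\theta_1(w)=Mw$ and $\Theta_2(w)=M$ represents $Mx$ and has squared norm $2$.

For the infinite-width version of (1), the choice $\Delta=2M$ represents $Mx$ and has squared norm $4$, while $\tau\le D/2$. In both cases we may take $\Lambda_0=2$.

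**Part (ii).** Write $f=\Phi(x)\theta$. Since $\|\Phi(x)\|_{\rm op}\le1$ and $\eta\le1$, one step changes $\|\theta\|^2$ by at most

$$-2\eta\langle f,f-y\rangle+\eta\|f-y\|^2=\eta\big(\|y\|^2-\|f\|^2\big)\le\|y\|^2 .$$

Replay steps and weight decay therefore never increase the norm. Each FT step has $\mathbb E\|y\|^2=1$, so $\mathbb E\|\theta\|^2\le n$. Also $\tau\le d_y$, which gives $\Lambda\le n/d$.

Choose $\chi$, $a$ and $b$ as in the lower bound of Corollary 2. For large $\rho$, Theorem 4 with $P\ge\frac12$ then requires $3(3r)^m\sqrt{n/d}\ge\frac14$. Hence

$$n\ge d\,(3r)^{-2m}/144\ge d\,r^{-\chi\rho^2/3}$$

for all large $\rho$. □
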